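# Third-Order Saturation of Multi-Class Convolutional Residual Networks on Low-Dimensional Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional residual networks (ConvResNets) with a fixed number of channels can learn a binary label whose conditional probability is a Besov function on a $d$-dimensional manifold. We determine how far this extends to many classes. Suppose that the class probabilities have smoothness $s\ne3$ in $L^p$, $p\ge1$, and that the softmax layer reads $k$ features. Once the number of classes exceeds a constant multiple of $k$, the optimal worst-case $\chi^2$ error is of exact order $k^{-\min(s,3)/d}$. The same holds for the excess logistic risk, up to one logarithm, when the logits have logarithmic range. Thus smoothness beyond order three is lost, however the features are computed. The loss occurs even for locally quadratic class probabilities, and it disappears if the exponential is removed from the output layer. With $m$ classes and $n$ samples, the corresponding minimax excess risk is $(m/n)^{s/(s+d)}+k^{-\min(s,3)/d}$ up to logarithms.

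## 1 Introduction

Most deep classifiers end in the same way: a feature vector passes through an affine map and a softmax. In language modeling and large-scale recognition there are far more classes than features, so the classes must share them. It is natural to ask how many features are needed when the data are low-dimensional and the class probabilities are smooth.

For two classes, Liu, Chen, Zhao and Liao (2021) give a favorable answer. On a $d$-dimensional manifold in $\mathbb R^D$, ConvResNets with $O(D)$ channels approximate Besov functions to any accuracy and have vanishing excess logistic risk. They close by proposing an extension to multinomial logistic regression, in which each class probability is a Besov function and is approximated separately.

That extension spends channels on every class. We show that this cost is unavoidable up to a threshold, and we find the threshold. Linear approximation suggests that $\varepsilon^{-d/s}$ shared features should give error $\varepsilon$ for any number of classes. This is true for $s<3$ and false for $s>3$.

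**Theorem (informal).** *Let the Besov norms of $m$ class probabilities have a bounded sum. Assume $p\ge1$, $s>d/p$ and $s\ne3$.*

1. *The number of channels needed for $\chi^2$ error $\varepsilon$ is of order*
$$\min\{m,\ \varepsilon^{-d/\min(s,3)}\}.$$
*Up to logarithms, the same number is needed for excess logistic risk $\varepsilon$ with logits of range $O(\log(1/\varepsilon))$.*
2. *Even with unrestricted logits and arbitrarily large $s$, the excess logistic risk of $k$ features can be at least of order $k^{-6/(d+1)}$.*

The exponent three comes from the zeros of the class probabilities. If a probability behaves like $t^2$ at distance $t$ from a hypersurface, its logit is singular there. An unresolved strip of width $h$ then costs about $h^3$. Different classes have different strips, and we prove that resolving them all takes about $h^{-d}$ features. For the converse, we prove an inequality for nonnegative sequences which shows that no other arrangement of zeros costs more.

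**Related work.** Approximation by ConvResNets of fixed width goes back to Oono and Suzuki (2019). For binary logistic risk with Hölder class probabilities, the optimal exponent $s/(s+d)$ is known (Zhang, Shi and Zhou, 2024; see also Bilodeau, Foster and Roy, 2023). Bos and Schmidt-Hieber (2022) treat several classes and quantify the effect of small probabilities. These works do not constrain the rank of the output layer.

That constraint is the softmax bottleneck of Yang et al. (2018). Ganea et al. (2019) relate its cost to maximum entropy and to the singular values of the matrix of log-probabilities. Zucchet, Lee and Linderman (2026) study the dimension needed to represent distributions with a given support size. Chen et al. (2026) derive scaling laws for sketched softmax regression with a fixed number of classes.

In density approximation, Barron and Sheu (1991) obtain Kullback–Leibler error $k^{-2s}$ from $k$-dimensional exponential families on an interval. They assume that the *logarithm* of the density is smooth, and no saturation occurs. Rauh (2013) studies optimal exponential families on finite sets, without smoothness. Zeros are known to limit the regularity of roots of smooth functions (Ray and Schmidt-Hieber, 2017). To our knowledge, neither the upper nor the lower bound of order three was known. Table 1 summarizes the comparison.

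| | Smooth object | Classes | Order of error with $k$ features |
|---|---|---|---|
| Barron and Sheu (1991) | log-density, $d=1$ | density estimation | at most $k^{-2s}$ |
| Liu et al. (2021) | probability | two | no bottleneck |
| This paper, normalized linear output | probabilities | arbitrary | at most $k^{-s/d}$ |
| This paper, softmax output | probabilities | arbitrary | $k^{-\min(s,3)/d}$, sharp |

*Table 1: Comparison with existing approximation results ($p\ge1$, $s\neq3$).*

Section 2 fixes notation and Section 3 states the results. Section 4 proves the lower bounds and Section 5 concludes. The remaining proofs are in the appendix.

## 2 Preliminaries

**Notations.** We write $B_t$ for the centered ball of radius $t$ in $\mathbb R^d$, and $u_\pm=\max(\pm u,0)$. Constants, including those in $\lesssim$ and $\asymp$, may depend on the manifold, its atlas, $D,s,p,q$ and the constant $c_0$ below. They never depend on $k,m,n,R$ or the accuracy.

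### 2.1 Besov functions on a manifold

Let $\mathcal M\subset\mathbb R^D$ be a compact smooth $d$-dimensional manifold without boundary, with normalized volume $\mu$. Let $0<p,q\le\infty$ and $s>d/p$. We write $\|\cdot\|_B$ for the quasi-norm of $B^s_{p,q}(\mathcal M)$, defined by a finite atlas, a partition of unity and moduli of smoothness, as in Liu et al. (2021). We use three standard facts (Triebel, 1992, 2006; Edmunds and Triebel, 1996).

**(B1)** Besov functions are continuous, and $\|a\|_\infty\lesssim\|a\|_B$. Smooth cutoffs and smooth coordinate changes act boundedly. The functional $\|\cdot\|_B^{\min(1,p,q)}$ is subadditive.

**(B2)** Fix an integer $\nu\ge1$. Every $a\in B^s_{p,q}(\mathbb R^d)$ has a uniformly convergent wavelet expansion $a=\sum_{j\ge0}\sum_i\lambda_{ji}\Psi_{ji}$ with
$$\|(\lambda_{ji})_i\|_{\ell^p}\lesssim2^{-j(s-d/p)}\|a\|_{B^s_{p,q}}.$$
At level $j$ the supports have diameter $O(2^{-j})$ and bounded overlap. Also $|\Psi_{ji}|\lesssim1$ and $|\nabla^\nu\Psi_{ji}|\lesssim2^{j\nu}$. A coefficient vanishes unless the support of its wavelet meets that of $a$.

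**(B3)** For $\varepsilon\le1$, the unit ball of $\|\cdot\|_B$ is covered by $\exp(C\varepsilon^{-d/s})$ sets of sup-norm diameter at most $\varepsilon$.

### 2.2 Softmax and excess risk

Let $x\sim\mu$, and let the label $y\in\{1,\dots,m\}$ have conditional probabilities $\eta_y(x)$. Logits $f:\mathcal M\to\mathbb R^m$ predict $\pi_y=e^{f_y}/Z$, where $Z=\sum_ye^{f_y}$. The excess logistic risk and the $\chi^2$ error are
$$\mathcal E(f,\eta)=\int\sum_y\eta_y\log\frac{\eta_y}{\pi_y}\,d\mu,\qquad \mathcal X(f,\eta)=\int\sum_y\frac{(\eta_y-\pi_y)^2}{\pi_y}\,d\mu .$$
They satisfy $\mathcal E\le\mathcal X$.

Put $\mathsf D(a,b)=(a-b)^2/b$. If $b_y>0$ and $Z=\sum_yb_y$, expanding the squares gives
$$\sum_y\mathsf D(\eta_y,b_y/Z)=Z\sum_y\mathsf D(\eta_y,b_y)-(1-Z)^2.\tag{1}$$
We also use $\psi(u)=e^u-1-u$, which satisfies
$$\psi(u)\ge\frac{u^2}{2+u_-},\qquad |u|\le\delta+\frac{3\psi(u)}{\delta}\quad(0<\delta\le1).\tag{2}$$
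For $u<0$, the first inequality is $e^{-t}\ge(2-t)/(2+t)$ with $t=-u$. The second follows from the first.

## 3 Theory

### 3.1 Convolutional residual networks and their output layer

We use the architecture of Liu et al. (2021) with $m$ outputs. The input is padded with zero channels to an array with $D$ rows and at most $J$ channels. Each residual block adds to this array the output of several one-sided convolutional layers, each followed by a ReLU. A final affine layer produces the logits.

Let $\mathcal H(k,R)$ be the set of all maps
$$f=W\varphi+\mathbf b\quad\text{with}\quad\sup_{x,x'}|f_y(x)-f_y(x')|\le R\ \text{ for every }y.$$
Here $W\in\mathbb R^{m\times k}$, $\mathbf b\in\mathbb R^m$, and $\varphi:\mathcal M\to\mathbb R^k$ is any bounded measurable map. We call $R$ the range and allow $R=\infty$.

Every ConvResNet with $J$ channels belongs to $\mathcal H(DJ,\infty)$, whatever its depth and weights. The classifiers of Liu et al. have range $O(\log n)$.

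### 3.2 Approximation theory

**Assumption 1.** Fix $c_0>\|1\|_B$. The class probabilities belong to
$$\mathcal P_m=\Big\{\eta:\ \eta_y\ge0,\ \sum_y\eta_y=1,\ \sum_y\|\eta_y\|_B\le c_0\Big\}.$$

This holds if each class-conditional density of $x$ with respect to $\mu$ has norm at most $c_0$. It implies $\|\eta_y\|_B\le c_0$ for each $y$, so our lower bounds also apply under that weaker assumption. Define
$$\sigma=s-d(1/p-1)_+,\qquad\alpha=\min(\sigma,3),\qquad \varepsilon_k=\begin{cases}k^{-\alpha/d},&\sigma\ne3,\\k^{-3/d}\log k,&\sigma=3.\end{cases}$$
In particular, $\sigma=s$ when $p\ge1$.

**Theorem 1.** *There is a constant $A$ such that the following hold for $k\ge2$ and $m\ge Ak$.*

*(a) Some $\eta\in\mathcal P_m$ satisfies, for all $R\in[0,\infty]$ and all $f\in\mathcal H(k,R)$,*
$$\mathcal X(f,\eta)\gtrsim k^{-3/d},\qquad\mathcal E(f,\eta)\gtrsim\frac{k^{-3/d}}{R+\log k}.$$

*(b) If $m\ge Ak^4$, some $\eta\in\mathcal P_m$ satisfies $\mathcal E(f,\eta)\gtrsim k^{-6/(d+1)}$ for all $f\in\mathcal H(k,\infty)$.*

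*(c) Some $\eta\in\mathcal P_m$ satisfies $\mathcal E(f,\eta)\gtrsim k^{-\sigma/d}$ for all $f\in\mathcal H(k,\infty)$.*

*In (a) and (b), the functions $\eta_y$ are $C^\infty$ and span a space of dimension at most $\binom{d+2}2+1$.*

In Theorem 1 the features may depend on $\eta$. The matching upper bound uses features chosen in advance.

**Theorem 2.** *Let $k\ge2$.*

*(a) There is a ConvResNet with at most $k$ blocks of depth $D+2$, filter size at most $2$, and at most $\max(k+1,2D+1)$ channels, with the following property. For every $m$ and every $\eta\in\mathcal P_m$, a choice of the final layer alone gives $f\in\mathcal H(k,\frac3d\log k+C)$ with*
$$\mathcal E(f,\eta)\le\mathcal X(f,\eta)\lesssim\varepsilon_k.$$

*(b) There are $k$ bounded features such that, for every $m$ and every $\eta\in\mathcal P_m$, some positive functions $b_y$ in their span give a prediction $\pi_y=b_y/\sum_{y'}b_{y'}$ with $\chi^2$ error $O(k^{-\sigma/d})$.*

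Part (b) shows that the exponential link causes the saturation. Theorems 1 and 2(a) determine the width.

**Corollary 1.** *Let $0<\varepsilon<1/2$. Consider the least number of channels with which ConvResNets of arbitrary depth approximate every $\eta\in\mathcal P_m$ to error $\varepsilon$. This number is of order*
$$\min\{m,\varepsilon^{-d/\alpha}\}$$
*for the error $\mathcal X$ when $\sigma\ne3$, and for the error $\mathcal E$ when $\sigma<3$. For every $\sigma$, the same holds for $\mathcal E$ up to powers of $\log(1/\varepsilon)$ if the range is limited to $C\log(1/\varepsilon)$, with $C$ a sufficiently large constant.*

### 3.3 Statistical theory

**Assumption 2.** We observe $n$ independent pairs $(x_i,y_i)$, where $x_i\sim\mu$ and $\mathbb P(y_i=y\mid x_i)=\eta_y(x_i)$.

**Theorem 3.** *Let $k\ge2$, $Ak\le m\le n$ and $R_n=\log n+C$, with $C$ a sufficiently large constant. Taking the infimum over estimators with values in $\mathcal H(k,R_n)$, we have*
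$$\Big(\frac mn\Big)^{\frac s{s+d}}+\frac{k^{-\alpha/d}}{\log n}\ \lesssim\ \inf_{\widehat f}\sup_{\eta\in\mathcal P_m}\mathbb E\,\mathcal E(\widehat f,\eta)\ \lesssim\ \Big[\Big(\frac mn\Big)^{\frac s{s+d}}+\varepsilon_k\Big]\log n.$$
*The upper bound does not require $m\ge Ak$. It is attained by minimizing the empirical logistic risk over a finite set of ConvResNets.*

Theorem 2 and Corollary 1 are proved in Appendix A, and Theorem 3 in Appendix B.

## 4 Proof of Theorem 1

The proof has five steps.

1. Reduce the problem to approximating many logarithms from one subspace.
2. Construct quadratic probabilities and test functions that detect their near-zeros.
3. Prove (a) by a trace estimate.
4. Prove (b) by a change of density.
5. Prove (c) using disjoint bumps.

**Step 1: Reduction to one subspace.** Identify part of $\mathcal M$, through a chart, with a neighborhood of $\overline{B_3}$. On $B_3$, the measure $\mu$ is comparable to Lebesgue measure. Fix $\zeta\in C_c^\infty(B_3)$ with $0\le\zeta\le1$ and $\zeta=1$ on $B_2$.

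By (B1), there is $\gamma>0$ such that every $a$ supported in $B_3$ with $\|a\|_{B^s_{p,q}(\mathbb R^d)}\le\gamma$ satisfies
$$\|a\|_\infty\le\tfrac12,\qquad\|a\|_B+\|1-a\|_B\le c_0.$$
Call such a function *admissible* if it is also nonnegative, and positive on $B_2$. Given admissible $a_1,\dots,a_\ell$ with $2\ell\le m$, set
$$\eta_j=a_j/\ell,\qquad\eta_{\ell+j}=(1-a_j)/\ell\qquad(1\le j\le\ell).$$
The other classes have probability zero. Then $\eta\in\mathcal P_m$.

For $f\in\mathcal H(k,R)$, put $g_j=\log(\ell\pi_j)$ and $u_j=g_j-\log a_j$ on $B_2$. All the $g_j$ lie in
$$V=\operatorname{span}\{1,\varphi_1,\dots,\varphi_k,\log Z\},\qquad\dim V\le r:=k+2.$$
Each $g_j$ has oscillation at most $2R$, since $\log Z$ has oscillation at most $R$.

The integrand of $\mathcal E$ is the sum of the nonnegative terms $\eta_y\log(\eta_y/\pi_y)-\eta_y+\pi_y$. Also $\mathsf D(a,ae^u)=4a\sinh^2(u/2)\ge au^2$. Writing $\operatorname{avg}_j$ for the average over $j\le\ell$, we obtain
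$$\mathcal E\gtrsim\operatorname{avg}_j\int_{B_2}a_j\psi(u_j),\qquad\mathcal X\gtrsim\operatorname{avg}_j\int_{B_2}a_ju_j^2.\tag{3}$$

**Step 2: Quadratic probabilities and test functions.** Let $\rho>0$ be small. For $\theta=(\omega,t)\in S^{d-1}\times[-\frac12,\frac12]$, define
$$z_\theta(x)=\frac{\omega\cdot x-t}\rho,\qquad a_\theta=\gamma_1\zeta\,\big((\omega\cdot x-t)^2+\rho^2\big)=\gamma_1\zeta\rho^2(1+z_\theta^2).$$
The derivatives of each order are bounded uniformly in $\theta$ and $\rho$. Hence these functions are admissible for a small constant $\gamma_1$. The resulting $\eta_y$ lie in the span of $1$ and of $\zeta$ times the polynomials of degree at most two, as the theorem claims.

**• A filter.** For $x\in B_1$, let $Tg(x)$ be $g(x)$ minus the mean of $g$ over $x+B_\rho$. The operator $T$ has norm at most $2$ from $L^1(B_2)$ to $L^1(B_1)$, and likewise for $L^2$. Unmarked norms and inner products below are on $B_1$.

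Let $U$ be the first coordinate of a uniform point of $B_1$. Then
$$T\log a_\theta=\Lambda(z_\theta),\qquad\Lambda(z)=\log(1+z^2)-\mathbb E\log\big(1+(z+U)^2\big).$$
Since $\mathbb EU=0$, Taylor's formula gives $|\Lambda(z)|\lesssim(1+z^2)^{-1}$. Also $\Lambda(0)<0$, so $\Lambda$ is not a polynomial. We can therefore fix a function $\beta$ that is the $d$-th derivative of an element of $C_c^\infty(\mathbb R)$ and satisfies $\int\beta\Lambda=1$.

Put $\beta_\theta=\beta(z_\theta)$ on $B_1$, and let $S_\theta\subset B_1$ be its support. This set lies in a slab of width $O(\rho)$. For small $\rho$ and a constant $c_1>0$,
$$\|\Lambda(z_\theta)\|_1+\|\Lambda(z_\theta)\|_2^2+\|\beta_\theta\|_2^2\lesssim\rho,\qquad\langle\Lambda(z_\theta),\beta_\theta\rangle\ge c_1\rho.\tag{4}$$
Indeed, the inner product is $\rho\int\beta(z)\Lambda(z)v(t+\rho z)\,dz$, where $v(t)$ is the volume of the section of $B_1$ at height $t$. The function $v$ is positive and Lipschitz on $[-\frac34,\frac34]$.

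**• Near-orthogonality.** For uniformly distributed $\theta$ and every $e\in L^2(B_1)$,
$$\mathbb E\langle e,\beta_\theta\rangle^2\lesssim\rho^{d+1}\|e\|_2^2.\tag{5}$$
To see this, extend $e$ by zero and fix $\omega$. The Fourier transform of $t\mapsto\langle e,\beta_{(\omega,t)}\rangle$ at frequency $\xi$ has modulus $\rho|\widehat\beta(\rho\xi)||\widehat e(\xi\omega)|$. Moreover $|\widehat\beta(\xi)|^2\lesssim\min(1,|\xi|^{2d})\le|\xi|^{d-1}$. By Plancherel's identity and polar coordinates, the left side of (5) is at most a constant times
$$\rho^{d+1}\int_{S^{d-1}}\int_{\mathbb R}|\widehat e(\xi\omega)|^2|\xi|^{d-1}\,d\xi\,d\omega\ \asymp\ \rho^{d+1}\|e\|_2^2.$$

**• Finitely many classes.** Let $\ell\ge1/\rho$, draw $\theta_1,\dots,\theta_\ell$ independently and uniformly, and abbreviate the index $\theta_j$ to $j$. Consider the operators $\Sigma=\mathbb E\,\beta_\theta\otimes\beta_\theta$ and $\Sigma_\ell=\operatorname{avg}_j\beta_j\otimes\beta_j$. Then
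$$\mathbb E\|\Sigma_\ell-\Sigma\|_{\rm HS}^2\le\ell^{-1}\mathbb E\|\beta_\theta\|_2^4\lesssim\rho^2/\ell.$$
Each point belongs to $S_\theta$ with probability $O(\rho)$, so $\mathbb E\|\operatorname{avg}_j\mathbf 1_{S_j}\|_2^2\lesssim\rho^2+\rho/\ell\lesssim\rho^2$. By Markov's inequality, we can fix a realization with
$$\|\Sigma_\ell-\Sigma\|_{\rm HS}\lesssim\rho/\sqrt\ell,\qquad\|\operatorname{avg}_j\mathbf 1_{S_j}\|_2\lesssim\rho.\tag{6}$$
This fixes $\eta$. For any $f$, the functions
$$G_j=Tg_j=\Lambda(z_j)+Tu_j$$
lie in the space $TV$, which has dimension at most $r$.

**Step 3: Proof of (a).** We use the averaging method for Hilbert space widths (Ismagilov, 1968; see Siegel and Xu, 2024, for widths of ridge dictionaries). Take $\ell=A_1r$ and $\rho=\ell^{-1/d}$, where $A_1$ is a large integer. We claim that
$$\operatorname{avg}_j\|Tu_j\|_2^2\ge\kappa\rho\tag{7}$$
for a small constant $\kappa>0$.

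Suppose not. If $\kappa$ is small, (4) gives $\operatorname{avg}_j\langle G_j,\beta_j\rangle\ge c_1\rho/2$ and $\operatorname{avg}_j\|G_j\|_2^2\lesssim\rho$. Let $\mathsf P$ be the orthogonal projection onto $TV$. The Cauchy–Schwarz inequality, (5) and (6) yield
$$\rho\lesssim\operatorname{avg}_j\|\mathsf P\beta_j\|_2^2=\operatorname{tr}(\mathsf P\Sigma_\ell)\le r\|\Sigma\|_{\rm op}+\sqrt r\,\|\Sigma_\ell-\Sigma\|_{\rm HS}\lesssim\rho\big(A_1^{-1}+A_1^{-1/2}\big).$$
The implied constants do not depend on $A_1$. For large $A_1$ this is a contradiction, which proves (7).

Since $a_j\gtrsim\rho^2$ on $B_2$, (3) and (7) give $\mathcal X\gtrsim\rho^3\asymp k^{-3/d}$.

For $\mathcal E$, assume $R<\infty$. Each $u_j$ has oscillation at most $R'=2R+C\log k$ on $B_2$, where we take $R'\ge1$. There are two cases.

- If $u_j\ge-1$ somewhere, then $(u_j)_-\le R'+1$ everywhere. By (2), $u_j^2\lesssim R'\psi(u_j)$.
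- Otherwise $|u_j|\le3\psi(u_j)$ everywhere. Since $|Tu_j|\le R'$, we have $\|Tu_j\|_2^2\le R'\|Tu_j\|_1$.

In both cases $\|Tu_j\|_2^2\lesssim R'\int_{B_2}\psi(u_j)$. Now (3) and (7) give $\mathcal E\gtrsim\rho^3/R'$, which proves (a).

**Step 4: Proof of (b).** Take $\rho=(A_2r^2)^{-1/(d+1)}$ with $A_2$ large, and $\ell=\lceil\rho^{-2d}\rceil=O(k^4)$. By (5) and (6), $\|\Sigma_\ell\|_{\rm op}\lesssim\rho^{d+1}$. Suppose that, for a small constant $\kappa$,
$$\operatorname{avg}_j\int_{B_2}(1+z_j^2)\psi(u_j)\le\kappa^2\rho.\tag{8}$$
Applying (2) with $\delta=\kappa/(1+z_j^2)$ gives $\operatorname{avg}_j\|Tu_j\|_1\lesssim\kappa\rho$.

By a theorem of Lewis (1978), every finite-dimensional subspace of $L^1$ has a basis $(e_i)$ such that
$$\int_{F>0}\frac{e_ie_{i'}}F=\delta_{ii'},\qquad F=\Big(\sum_ie_i^2\Big)^{1/2}.$$
Apply it to $TV$. Then $\int F\le r$. If $G=\sum_iv_ie_i$, then $|v|^2=\int G^2/F\le|v|\,\|G\|_1$, and hence $|v|\le\|G\|_1$.

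Let $\Omega=\{F\le r/\kappa^2\}$. Then $|B_1\setminus\Omega|\le\kappa^2$, so (6) gives $\operatorname{avg}_j|S_j\setminus\Omega|\lesssim\kappa\rho$. At least half of the indices therefore satisfy $\|Tu_j\|_1+|S_j\setminus\Omega|\lesssim\kappa\rho$. For these indices and small $\kappa$, (4) gives $\|G_j\|_1\lesssim\rho$ and
$$\frac{c_1\rho}2\le\langle G_j\mathbf 1_\Omega,\beta_j\rangle\le\|G_j\|_1\Big(\sum_i\langle e_i\mathbf 1_\Omega,\beta_j\rangle^2\Big)^{1/2}.$$
Dividing by $\rho$, squaring and averaging, we get
$$1\lesssim\|\Sigma_\ell\|_{\rm op}\int_\Omega F^2\lesssim\frac{\rho^{d+1}r^2}{\kappa^2}=\frac1{A_2\kappa^2}.$$
Neither $\kappa$ nor the implied constants depend on $A_2$, so (8) is false for large $A_2$. By (3), $\mathcal E\gtrsim\rho^3\asymp k^{-6/(d+1)}$.

**Step 5: Proof of (c).** Choose $N$ disjoint balls $x_i+B_{2h}\subset B_1$ with $h\asymp N^{-1/d}$. Let $\xi_i$ be translates of a rescaled smooth bump, with values in $[0,1]$, supported in these balls and equal to $1$ on $x_i+B_h$.

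For $\nu=\lfloor s\rfloor+1$, the $\nu$-th modulus of smoothness of $\sum_{i\in I}\xi_i$ at scale $t$ is $O\big(\min(1,t/h)^\nu(|I|h^d)^{1/p}\big)$. Its Besov norm is thus $O\big(h^{-s}(|I|h^d)^{1/p}\big)$. For $S\in\{0,1\}^{\ell\times N}$, put
$$a_j=\tau\Big(\zeta+\sum_iS_{ji}\xi_i\Big).\tag{9}$$
With a small constant $\gamma_2$, these functions are admissible for every $S$ if $\tau=\gamma_2h^s$. They are admissible for the identity matrix if $\tau=\gamma_2h^{s-d/p}$.

For $v\in B_h$, the matrix $\Gamma(v)=(g_j(x_i+v)-\log\tau)_{ji}$ has rank at most $r$. By (3),
$$\mathcal E\gtrsim\frac\tau\ell\int_{B_h}\sum_{j,i}\psi\big(\Gamma_{ji}(v)-S_{ji}\log2\big)\,dv.\tag{10}$$
Take $\ell=N=A_3r$, where $A_3\ge4$ is a large integer.

**• The case $p\ge1$.** We count sign patterns, following Alon, Frankl and Rödl (1985). By Warren's theorem, $n_1\ge n_2$ polynomials of degree at most two in $n_2$ variables have at most $(16en_1/n_2)^{n_2}$ sign patterns, zeros included (Warren, 1968; Goldberg and Jerrum, 1995). For large $A_3$, the $N\times N$ matrices of rank at most $r$ therefore have at most $(8eN/r)^{2Nr}\le2^{N^2/10}$ patterns of positive entries.

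A Hamming ball of radius $N^2/4$ contains at most a fraction $e^{-N^2/8}$ of all binary matrices. Hence some $S$ differs from each such pattern in at least $N^2/4$ entries.

Since $V$ contains the constants, $(\Gamma_{ji}(v)-\frac12\log2)_{ji}$ also has rank at most $r$. For every $v$, at least $N^2/4$ arguments of $\psi$ in (10) thus have modulus at least $\frac12\log2$. We conclude that $\mathcal E\gtrsim\tau\asymp k^{-s/d}$.

**• The case $p<1$.** Take $S=I$ and put $E=\Gamma(v)-(\log2)I$. We claim that $\sum_{j,i}\psi(E_{ji})\gtrsim N$. By (2), this is clear if more than $N/4$ entries of $E$ have modulus above $1$.

Otherwise, let $E'$ be $E$ with those entries replaced by zero. The matrix $(\log2)I+E'$ has rank at most $r+N/4\le N/2$. On its kernel, $E'$ acts as multiplication by $-\log2$. Thus $\|E'\|_{\rm HS}^2\ge(\log2)^2N/2$, and (2) proves the claim.

Now (10) gives $\mathcal E\gtrsim\tau h^d\asymp k^{-\sigma/d}$. Taking $A$ large enough that $2\ell\le m$ in each construction completes the proof. ∎

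## 5 Conclusion

The fixed width of binary ConvResNet classifiers does not persist uniformly in the number of classes. The number of channels must grow linearly with the number of classes until it reaches $\varepsilon^{-d/\min(\sigma,3)}$, in the senses made precise in Corollary 1. Piecewise affine logits already attain this order. Greater depth or smoothness cannot improve it, while a different output link can.

Apart from logarithmic factors, one case remains open. For $d\ge2$, $\sigma>3$ and logits of unrestricted range, we only place the worst-case excess logistic risk between the orders $k^{-\min\{\sigma/d,\,6/(d+1)\}}$ and $k^{-3/d}$. Theorem 1(a) shows that any polynomial improvement on $k^{-3/d}$ requires logits of polynomial range. Large negative logit errors are penalized only linearly, so this case resembles low-dimensional approximation in $L^1$. In that metric, even the trigonometric system admits approximations that are impossible in $L^2$ (Sinai, 2026; Malykhin, 2026).

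# Supplementary Materials

## A Proof of Theorem 2

### A.1 An inequality for nonnegative sequences

Lemma 1 bounds the cost of linearizing a logarithm by third differences. It needs no positive lower bound on the sequence.

**Lemma 1.** *Let $(a_i)_{i\in\mathbb Z}$ be nonnegative and finitely supported. Put*
$$a_i'=\tfrac12(a_{i+1}-a_{i-1}),\qquad a_i''=a_{i+1}-2a_i+a_{i-1},\qquad\bar a_i=\max(a_{i-1},a_i,a_{i+1}).$$
*With the convention $0/0=0$ and an absolute implied constant,*
$$\sum_i\Big(\frac{(a_i'')^2}{\bar a_i}+\frac{(a_i')^4}{\bar a_i^3}\Big)\lesssim\sum_i|a_{i+1}''-a_i''|.$$

*Proof.* For $\lambda>0$, a *run* is a maximal integer interval on which $a_i''>\lambda$ throughout, or on which $a_i''<-\lambda$ throughout. Let $N(\lambda)$ be the number of runs. Counting their endpoints gives
$$\int_0^\infty N(\lambda)\,d\lambda=\tfrac12\sum_i|a_{i+1}''-a_i''|.$$

On a run of the first kind, let $i_0$ minimize $a_i$. Moving away from $i_0$ within the run, the first increment is nonnegative and successive increments grow by at least $\lambda$. Hence $\bar a_i\ge\lambda(i-i_0)^2/2$ on the run. Also $\bar a_{i_0}\ge a_{i_0}''/2>\lambda/2$.

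On a run $[i_1,i_2]$ of the second kind, consider the sequence
$$a_i-\tfrac\lambda2(i-i_1+1)(i_2+1-i).$$
It is concave on $[i_1-1,i_2+1]$ and nonnegative at both ends, so it is nonnegative. Thus $a_i\ge\frac\lambda2\min(i-i_1+1,\,i_2+1-i)^2$.

In either case, the sum of $\lambda/\bar a_i$ over the run is at most $2+4\sum_{j\ge1}j^{-2}<9$. Therefore
$$\sum_i\frac{(a_i'')^2}{\bar a_i}=\int_0^\infty\sum_{i:|a_i''|>\lambda}\frac{2\lambda}{\bar a_i}\,d\lambda\le9\sum_i|a_{i+1}''-a_i''|.\tag{11}$$

For the second term we use a discrete integration by parts, in the spirit of Lions and Villani (1995). Let $F(a,b)=(b-a)^3/(a+b)^2$, with $F(0,0)=0$. We claim that
$$F(a_i,a_{i+1})-F(a_{i-1},a_i)\le-\frac{(a_i')^4}{4\bar a_i^3}+C\frac{(a_i'')^2}{\bar a_i}.\tag{12}$$
By homogeneity, assume $\bar a_i=1$. Write $v=a_i'$ and $w=a_i''$. If $|w|\ge1/4$, the claim follows from $|F|\le1$ and $|v|\le1$.

Otherwise, put $b=(a_{i-1}+a_{i+1})/2=a_i+w/2$. Both $a_i$ and $b$ lie in $[3/8,1]$. If we replace $a_i$ by $b$, the left side of (12) becomes
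$$-\frac{8bv^4}{(4b^2-v^2)^2}\le-\frac{v^4}2.$$
Both partial derivatives of $F$ at $(x,y)$ have modulus at most $5(y-x)^2/(x+y)^2$. Undoing the replacement thus costs $O(|w|(|v|+|w|)^2)$, which is at most $v^4/4+Cw^2$. This proves (12).

The left side of (12) sums to zero over $i$. Together with (11), this proves the lemma. ∎

### A.2 Local approximation by affine logits

Let $a\ge0$ be continuous and compactly supported on $\mathbb R^d$, and let $0<h\le1/2$. Define
$$K_x=x+[-2h,2h]^d,\qquad\bar a(x)=\max_{K_x}a,\qquad E_\nu(x)=\min_{\deg P<\nu}\ \max_{K_x}|a-P|.$$

**Lemma 2.** *There is a measurable $\Phi\ge0$ with $\int\Phi\lesssim\int E_3$ and the following property. For every $x$ and every $\delta>0$, some affine function $g$ satisfies, on $K_x$,*
$$\mathsf D(a,e^g)\lesssim\Phi(x)+\delta,\qquad|g-\log\max(\bar a(x),\delta)|\le1.$$

*Proof.* Let $v$ range over the coordinate vectors and the sums of two distinct coordinate vectors. Put
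$$X(x)=\max_v|a(x+hv)-2a(x)+a(x-hv)|,\qquad Y(x)=\max_v|a(x+hv)-a(x-hv)|,$$
and define $\Phi=E_3+X^2/\bar a+Y^4/\bar a^3$.

For each $v$, apply Lemma 1 to the sequence $a(x+ihv)$, and integrate over the slab $0\le x\cdot v<h|v|^2$. The function $\bar a$ dominates the three-point maximum. The third difference at the points $x-hv,\dots,x+2hv$ annihilates quadratics, so its modulus is at most $8E_3(x)$. Summing over $v$ gives $\int\Phi\lesssim\int E_3$.

If $\bar a(x)\le\delta$, take $g=\log\delta$. Otherwise, translate and rescale so that $x=0$, $h=1$ and $\bar a(0)=1$. Evaluate $X,Y,E_3$ at $0$, and let $\kappa>0$ be a small constant depending on $d$.

If $X+Y+E_3\ge\kappa$, take $g=0$. Then $\mathsf D(a,1)\le1\lesssim\Phi(0)$.

Otherwise, let $P$ be a best quadratic approximation of $a$ on $K_0$. Central differences are exact for $P$, so $|\nabla^2P|\lesssim X+E_3$ and $|\nabla P(0)|\lesssim Y+E_3$. On $K_0$ we get
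$$a(y)=a(0)+\nabla P(0)\cdot y+O(X+E_3).$$
For small $\kappa$ this forces $0.9\le a\le1$ on $K_0$. Take
$$g(y)=\log a(0)+\nabla P(0)\cdot y/a(0).$$
Then $|g|\le1$ and $|g-\log a|\lesssim X+E_3+Y^2$. Hence $\mathsf D(a,e^g)\lesssim X^2+E_3^2+Y^4\lesssim\Phi(0)$. ∎

**Lemma 3.** *Suppose that $a$ is supported in a fixed ball and $\|a\|_{B^s_{p,q}}\lesssim1$. Then $\int E_\nu\lesssim h^{\min(\sigma,\nu)}$ if $\sigma\ne\nu$, and $\int E_\nu\lesssim h^\nu\log(1/h)$ if $\sigma=\nu$.*

*Proof.* The quantity $E_\nu$ is subadditive in $a$, so we treat the levels in (B2) separately. At level $j$, tile $\mathbb R^d$ by cubes of side $H=\max(h,2^{-j})$. Only $O(H^{-d})$ cubes contribute.

On each cube, use a Taylor polynomial if $2^jh\le1$, and the zero polynomial otherwise. The local error is at most $C\min(1,2^jh)^\nu$ times the largest $|\lambda_{ji}|$ among wavelets supported within distance $O(H)$ of the cube. Each wavelet is counted for $O(1)$ cubes.

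We sum these coefficients by Hölder's inequality if $p\ge1$, and by $\ell^p\subset\ell^1$ if $p<1$. Level $j$ then contributes at most a constant times
$$\min(1,2^jh)^\nu\,H^{d\min(1,1/p)}\,2^{-j(s-d/p)}=\begin{cases}(2^jh)^\nu2^{-j\sigma},&2^jh\le1,\\h^\sigma(2^jh)^{-(s-d/p)},&2^jh>1.\end{cases}$$
Summing over $j$ proves the lemma. ∎

### A.3 Realization by a ConvResNet

**Proposition 1.** *There are at most $k$ features, computed by the architecture of Theorem 2(a), with the following property. Let $a\ge0$ on $\mathcal M$, let $w>0$ satisfy $\|a\|_B\le w$, and let $k^{-3/d}\le\delta\le1$. Then some affine function $g$ of the features satisfies*
$$\delta w\lesssim e^g\lesssim w,\qquad\int\mathsf D(a,e^g)\,d\mu\lesssim w(\delta+\varepsilon_k).$$

*Proof.* By homogeneity, take $w=1$. For bounded $k$, the choice $g=0$ works, so assume that $k$ is large.

**• Localize.** Cover $\mathcal M$ by finitely many charts $(U_i,\Pi_i)$, where $\Pi_i$ is the orthogonal projection onto a tangent plane. Choose $\zeta_i\in C_c^\infty(U_i)$ with values in $[0,1]$, such that the interiors of the sets $\{\zeta_i=1\}$ cover $\mathcal M$. By (B1), the functions $a^{(i)}=(a\zeta_i)\circ(\Pi_i|_{U_i})^{-1}$, extended by zero, have Besov norm $O(1)$. Let $\Phi_i$ be given by Lemma 2 for $a^{(i)}$.

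Tile $\mathbb R^D$ by cubes of diameter $h$, shifted so that their faces are $\mu$-null. Only $O(h^{-d})$ cubes meet $\mathcal M$, and each has measure $O(h^d)$. Choose $h\asymp k^{-1/d}$ so that there are at most $k/(D+1)$ of them. For each such cube $Q$, choose a point $x_Q\in Q\cap\mathcal M$ and an index $i$ with $\zeta_i=1$ on $Q\cap\mathcal M$. This is possible for small $h$.

Every $x\in\Pi_ix_Q+B_h$ satisfies $\Pi_iQ\subset K_x$. Choose $x$ in this ball with $\Phi_i(x)$ at most its mean over the ball. Composing the function from Lemma 2 with $\Pi_i$ gives an affine function $g_Q$ on $\mathbb R^D$ such that
$$\int_Q\mathsf D(a,e^{g_Q})\,d\mu\lesssim\int_{\Pi_ix_Q+B_h}\Phi_i+\delta\mu(Q).$$
For fixed $i$, these balls have bounded overlap, because $\Pi_i$ is bi-Lipschitz on the support of $\zeta_i$. Lemmas 2 and 3 therefore give
$$\sum_Q\int_Q\mathsf D(a,e^{g_Q})\,d\mu\lesssim\varepsilon_k+\delta.\tag{13}$$

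**• Define the features.** Let $t_1,\dots,t_D$ be affine coordinates in which $Q=[0,1]^D$. Write $g_Q=v_0+\sum_lv_lt_l$. The second bound of Lemma 2 holds on all of $Q$, so $\log\delta-1\le v_0\le C$ and $|v_l|\le2$. For $0<\vartheta<1/2$, put
$$L_Q=\vartheta^{-1}\sum_l\big[(\vartheta-t_l)_++(t_l-1+\vartheta)_+\big].$$
The features of $Q$ are $(1-L_Q)_+$ and $(t_l-L_Q)_+$ for $1\le l\le D$. They take values in $[0,1]$ and vanish outside $Q$. On $[\vartheta,1-\vartheta]^D$ they equal $1$ and $t_l$.

Let $g$ be the sum, over all cubes, of these features with coefficients $v_0,\dots,v_D$. Then $\delta\lesssim e^g\lesssim1$ everywhere, and $g=g_Q$ on each inner cube. Choose $\vartheta$, independently of $a$ and $\delta$, so that the complement of the inner cubes has measure at most $k^{-6/d}$. On that set $\mathsf D(a,e^g)\lesssim1/\delta\le k^{3/d}$. Together with (13), this proves the error bound.

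**• Compute the features.** Keep $x$ in the first channel of the array, and use one block and one further channel for each feature. The first layer of a block adds a constant that makes all entries of $x$ nonnegative. Each of the next $D-1$ layers has filter size two, copies its input channels, and appends a shift of the last one. The first row now contains all the coordinates of $x$, up to the added constant.

A layer with filter size one computes the $2D$ ramps in $L_Q$ and copies the required coordinate. One more such layer produces the feature in its assigned channel, and zero in the other channels. The skip connection adds this to the array. Each block has depth $D+2$, and the final layer reads only the first row. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Put $w_y=\|\eta_y\|_B+1/m$, so that $\sum_yw_y\le c_0+1$.

For (a), apply Proposition 1 to each $\eta_y$, with $w=w_y$ and $\delta=k^{-3/d}$. Call the result $f_y$. Its oscillation is at most $\frac3d\log k+C$, and $Z\lesssim1$. Identity (1) gives $\mathcal X\lesssim\varepsilon_k$.

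For (b), bounded $k$ is handled by $b_y=w_y$. For large $k$, fix an integer $\nu>\sigma$. On each cube $Q$, use as features the monomials of degree less than $\nu$ in $\Pi_ix$, multiplied by $\mathbf 1_Q$. There are at most $k$ features for a suitable $h\asymp k^{-1/d}$.

Repeat the localization for $a=\eta_y$. Replace $e^g$ by $b=P+E_\nu(x)+h^\sigma w_y$, where $P$ is a best polynomial on $K_x$. On $K_x$ we have $b>a$ and
$$\mathsf D(a,b)\le b-a\le2E_\nu(x)+h^\sigma w_y.$$
The argument for (13), with $E_\nu$ in place of $\Phi_i$, gives $\int\mathsf D(\eta_y,b_y)\,d\mu\lesssim w_yh^\sigma$. Since $b_y\lesssim w_y$, identity (1) finishes the proof. ∎

*Proof of Corollary 1.* For the lower bounds, apply Theorem 1(a) and (c) with $k=DJ$. Either $DJ>m/A$, or the corresponding lower bound on the error is at most $\varepsilon$. In the second case we may assume $\log k\lesssim\log(1/\varepsilon)$, since otherwise there is nothing to prove.

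Theorem 2(a) gives the upper bound in terms of $\varepsilon$. It remains to show that $O(m)$ channels suffice. For a small constant $c>0$, the logits $\log(\eta_y+c\varepsilon w_y)$ have range $\log(1/\varepsilon)+O(1)$. By (1), their $\chi^2$ error is at most $\varepsilon/2$.

These logits are continuous, so they are uniform limits of linear combinations of ReLU neurons (Leshno et al., 1993). Compute one neuron in each block, as in Proposition 1. For each class, collect the positive and negative terms in two separate channels, and subtract them in the final layer. ∎

## B Proof of Theorem 3

**Upper bound.** Let $\varepsilon=(m/n)^{s/(s+d)}$ and $\delta=\max(\varepsilon,k^{-3/d})$. To each $\eta\in\mathcal P_m$, assign the weights $w_y=(\lfloor m\|\eta_y\|_B\rfloor+1)/m$. They sum to at most $c_0+1$, so there are at most $2^{(c_0+1)m}$ possible weight vectors.

Apply (B3) to each $\eta_y/w_y$. This splits $\mathcal P_m$ into at most $\exp(Cm\varepsilon^{-d/s})=\exp(Cn\varepsilon)$ cells. Two members $\eta,\eta'$ of one cell have the same weights and satisfy $\|\eta_y-\eta_y'\|_\infty\le\varepsilon w_y$.

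Choose one $\eta'$ in each cell, and apply Proposition 1 to its components. This gives a finite set $\mathcal F$ of ConvResNets. Since $\delta\ge1/n$, each member lies in $\mathcal H(k,R_n)$ and satisfies $\pi_y\gtrsim\delta/m\ge n^{-2}$. If $f$ comes from the cell of $\eta$, then
$$\mathsf D(\eta_y,e^{f_y})\le2\mathsf D(\eta_y',e^{f_y})+C\varepsilon w_y.$$
By (1), $\min_{f\in\mathcal F}\mathcal E(f,\eta)\lesssim\varepsilon+\varepsilon_k$.

Let $\widehat f$ minimize the empirical logistic risk over $\mathcal F$. We follow the argument of Barron and Cover (1991). Put
$$H(f)=\frac12\int\sum_y(\sqrt{\eta_y}-\sqrt{\pi_y})^2\,d\mu,\qquad L(f)=\sum_{i=1}^n\log\frac{\eta_{y_i}(x_i)}{\pi_{y_i}(x_i)}.$$
For fixed $f$, we have $\mathbb Ee^{-L(f)/2}=(1-H(f))^n\le e^{-nH(f)}$. Hence $\mathbb E\exp\big(nH(\widehat f)-L(\widehat f)/2\big)\le|\mathcal F|$. Jensen's inequality and the minimality of $L(\widehat f)$ give
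$$\mathbb EH(\widehat f)\le\frac{\log|\mathcal F|}n+\frac12\min_{f\in\mathcal F}\mathcal E(f,\eta)\lesssim\varepsilon+\varepsilon_k.$$
Finally, $t\log t-t+1\lesssim(1+(\log t)_+)(\sqrt t-1)^2$ for $t\ge0$. Taking $t=\eta_y/\pi_y\lesssim n^2$ shows that $\mathcal E(f,\eta)\lesssim H(f)\log n$ on $\mathcal F$. This proves the upper bound.

**Lower bound.** Theorem 1(a) and (c) hold for every value of $\widehat f$. Since $k\le n$, they give the term $k^{-\alpha/d}/\log n$.

For the other term, use the family (9) with
$$\ell=\lfloor m/2\rfloor,\qquad N=\big\lceil(n/\ell)^{d/(s+d)}\big\rceil,\qquad\tau=\gamma_2h^s,$$
and let $S$ range over $\{0,1\}^{\ell\times N}$.

Changing $S_{ji}$ changes only $\eta_j$ and $\eta_{\ell+j}$. Each changes by at most $\tau/\ell$, on a set of measure $O(1/N)$ where both are at least $\tau/\ell$. The Kullback–Leibler divergence between the two laws of the sample is therefore $O(n\tau/(\ell N))=O(\gamma_2)$. For small $\gamma_2$, Pinsker's inequality bounds their total variation distance by $1/2$.

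The right side of (10) is a sum of $\ell N$ nonnegative losses, one for each entry of $S$. Since $\psi(u)+\psi(u-\log2)\gtrsim1$, the losses for the two values of an entry add up to at least $c\tau/(\ell N)$. Pairing the matrices that differ in that entry and averaging over $S$, as in Assouad's lemma, gives
$$\sup_{\eta\in\mathcal P_m}\mathbb E\,\mathcal E(\widehat f,\eta)\gtrsim\tau\asymp(m/n)^{s/(s+d)}.\qquad∎$$
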